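\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Yh}{\widehat Y}

\title{Two Points Are the Slowest Case: A Universal Phase Transition for Indecisions in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A selective classifier leaves some observations undecided in order to keep its error rate below a target $\delta$. For two equally likely Gaussian classes on the line, Ndaoud, Radchenko and Rava showed that the smallest sufficient proportion of indecisions falls from nearly one to nearly zero at half the separation that the Bayes rule needs. They also found the exponents on both sides. We prove that such a transition occurs in every classification problem in standard Gaussian noise: the dimension and the number of classes are arbitrary, and each class is an arbitrary set of means. Errors and indecisions are controlled in the worst case over the means, which for symmetric mixtures is the original criterion.

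The two-point curve is the envelope of all these transitions. On both sides of the critical separation and inside the critical window, every model changes phase at least as fast as the two-point model, up to a factor $1+o(1)$ that does not depend on the model. We also characterize all limiting phase diagrams by one monotonicity condition. The proofs rest on a non-asymptotic inequality that converts extra separation into fewer indecisions for any given classifier.
\end{abstract}

\section{Introduction}

We study how many observations a classifier must leave undecided if its remaining decisions are to be wrong at a rate of at most $\delta$. Undecided cases go to a human reviewer. A practitioner therefore wants to know whether they will be rare or typical, and how many of them a better measurement would remove.

\citet{NRR} answered this for the balanced mixture of $N(\Delta,1)$ and $N(-\Delta,1)$. Write $\Delta=c\sqrt{2\log(1/\delta)}$ and let $\delta\to0$. The Bayes rule meets the target only if $c\ge1$. Their Theorem~3 shows that the optimal proportion of indecisions is $\delta^{m^*(c)+o(1)}$ for $1/2<c<1$ and $1-\delta^{m^*(c)+o(1)}$ for $0<c<1/2$, where
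\begin{equation}\label{eq:m}
m^*(c)=\begin{cases}(c-1/(4c))^2,&0<c<1/2,\\ (2c-1)^2,&1/2<c<1.\end{cases}
\end{equation}
Their proof evaluates the tails of an explicit threshold rule.

Most problems have no such rule. The number of classes may be far larger than $1/\delta$. A class may consist of many subpopulations, or its center may have to be learned from a few high-dimensional examples. The decision regions need not be convex, and the log-likelihood ratio need not be a sum of independent terms. This raises our main question: which parts of the phase transition belong to the two-point model, and which hold for every model in Gaussian noise?

We show that the transition itself is universal and that \eqref{eq:m} is its extreme case. Every model has a critical separation. At $2c$ times that separation, the proportion of indecisions is at most $\delta^{m^*(c)}$ if $1/2<c<1$, and the proportion of decisions is at most $\delta^{m^*(c)}$ if $c<1/2$. This holds for all $\delta$ below a bound that depends only on $c$.

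Sections~\ref{sec:form} and~\ref{sec:lit} set up the problem and review earlier work. Section~\ref{sec:general} solves the two-point model to first order and presents the amplification inequality. Section~\ref{sec:theory} contains the universal phase transition and the characterization of phase diagrams. Section~\ref{sec:ext} locates the transition in two examples and treats non-Gaussian noise. The proofs are collected in the appendix.

\subsection{Problem Formulation}\label{sec:form}

A \emph{model} is a family of $K\ge2$ nonempty closed sets $\Theta_1,\dots,\Theta_K\subset\RR^d$ at positive distance from one another. At \emph{separation} $t>0$ we observe
\[
X=t\theta+\xi,\qquad \xi\sim N(0,I_d),
\]
and the label is the index $j$ for which $\theta\in\Theta_j$. We write $\PP_{t\theta}$ for the law of $X$. A classifier $\Yh=\Yh(X)$ takes values in $\{0,1,\dots,K\}$ and may be randomized. The value $0$ is an indecision.

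The pair $(\gamma,\delta)$ is \emph{attainable at $t$} if some classifier satisfies
\begin{equation}\label{eq:att}
\PP_{t\theta}(\Yh=0)\le\gamma,\qquad \PP_{t\theta}(\Yh\notin\{0,j\})\le\delta(1-\gamma)\qquad\text{for all $j$ and all }\theta\in\Theta_j .
\end{equation}
At every $\theta$, such a classifier has error at most $\delta$ conditionally on making a decision. The \emph{optimal indecision level} and the \emph{critical separation} are
\[
\gamma^*(t,\delta)=\inf\{\gamma\in[0,1]:(\gamma,\delta)\text{ is attainable at }t\},\qquad
t_\delta=\inf\{t:\gamma^*(t,\delta)\le1/2\}.
\]
The \emph{two-point model} is $\Theta_1=\{1\}$, $\Theta_2=\{-1\}$. For this model we write $\Delta$, $\Gamma(\Delta,\delta)$ and $\Delta_\delta$ in place of $t$, $\gamma^*(t,\delta)$ and $t_\delta$.

A model is \emph{symmetric} if a compact group of orthogonal maps permutes the classes and acts transitively on their union. Drawing $\theta$ from the invariant law then gives a mixture with a random label $Y$. The risk of \citet{NRR} for this mixture is
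\[
\mathcal R(\gamma)=\inf\{\PP(\Yh\ne Y\mid\Yh\neq0):\PP(\Yh=0)=\gamma\}.
\]
By Proposition~\ref{prop:basic} below, attainability in a symmetric model means exactly that $\mathcal R(\gamma)\le\delta$.

Without symmetry, a universal transition cannot hold for the averaged risk. Consider four equally likely classes that form two distant pairs, one pair far closer together than the other. The average proportion of indecisions then stays near $1/2$ over an arbitrarily long range of $t$. This is why \eqref{eq:att} takes the worst case.

\subsection{Related Literature}\label{sec:lit}

\subsubsection{Indecisions and Error Exponents}

Optimal rejection by thresholding the posterior goes back to \citet{Chow}, and \citet{HW} analyze its plug-in version. More recently, \citet{RG} gave a finite-sample calibration of selective Type~I and Type~II errors, and \citet{KDH} obtained distribution-free minimax rates for abstention under class-conditional constraints.

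In information theory an indecision is an erasure. Exponents for decoding with erasures are due to \citet{Forney} and, for orthogonal Gaussian signals, to \citet{Viterbi}. \citet{Gutman} treats classification with rejection from training sequences on a finite alphabet. For independent copies under two simple hypotheses, classical or quantum, \citet{JR} characterize the trade-off between conditional errors and inconclusive outcomes, including a strong converse. For Gaussian mixtures with unknown centers and no indecisions, sharp error exponents are given by \citet{Ndaoud} and \citet{CY}.

\subsubsection{Smoothing and Sharp Thresholds}

\citet{TZ} used Gaussian isoperimetry to prove a sharp threshold for the decoding error on the Gaussian channel, without erasures. \citet{LHV} smooth a test with a semigroup and apply reverse hypercontractivity to obtain second-order converses. We borrow from them the idea of smoothing an arbitrary decision rule. Our smoothed rule has the form of the randomized smoothing of \citet{CRK}. The Lipschitz bound that we apply to it goes back to \citet{BL}; see also \citet{Salman}.

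\subsection{Comparison to Existing Approaches}

The exponents cited above are computed for particular models or for product measures. We instead compare one arbitrary model with itself at two separations, so we never need its optimal rule. The difficulty is to lose nothing in this comparison. Enlarging a decision region removes indecisions but adds errors. To recover \eqref{eq:m}, the extra separation must be shown to pay for these errors at exactly the two-point rate. To our knowledge, neither the extremality of the two-point model nor the characterization of phase diagrams was known.

\subsection{Our contributions}

Our main result is Theorem~\ref{thm:main}. It extends the phase transition of \citet{NRR} to every model and identifies the two-point model as the slowest one, up to a factor $1+o(1)$. It also covers the critical window around $c=1/2$, which their theorem leaves out. The two-point curve itself is sharpened from exponents to asymptotic equivalents in Proposition~\ref{prop:two}.

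Theorem~\ref{thm:amp} is a non-asymptotic comparison with explicit constants, valid between any two separations. Theorem~\ref{thm:all} shows that it is the only constraint on a limiting phase diagram: every diagram that it allows is realized by a symmetric two-class Gaussian mixture.

Finally, Theorem~\ref{thm:loc} gives the critical separation for any number of equidistant classes, and for a center learned from any number of examples. Corollary~\ref{cor:diff} extends Theorems~\ref{thm:amp} and~\ref{thm:main} to diffusion noise with nonnegative curvature.

\subsection{Notation}

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. We set $L=\log(1/\delta)$ and $z_\delta=-\Phi^{-1}(\delta)$. Limits are taken as $\delta\to0$ unless stated otherwise, and the model may change with $\delta$. The relation $u\sim v$ means $u/v\to1$, and $u\asymp v$ means that $u/v$ stays between two positive constants.

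\section{General Gaussian Classification}\label{sec:general}

We first record the elementary properties of criterion \eqref{eq:att}.

\begin{proposition}\label{prop:basic}
Attainability is preserved when $t$, $\gamma$ or $\delta$ increases. For fixed $\delta$, the attainable pairs $(t,\gamma)$ form a closed subset of $(0,\infty)\times[0,1]$. For $\delta<1/2$ we have $0<t_\delta<\infty$. In a symmetric model and for $\gamma<1$, the pair $(\gamma,\delta)$ is attainable if and only if $\mathcal R(\gamma)\le\delta$.
\end{proposition}

\subsection{The two-point benchmark}

For $\delta<1/2$ and $\gamma<1$, define the \emph{quantile pair} $(a,b)$ of $\gamma$ at level $\delta$, and its half-sum, by
\begin{equation}\label{eq:pair}
\Phi(a)=(1-\delta)(1-\gamma),\qquad \Phi(-b)=\delta(1-\gamma),\qquad D_\delta(\gamma)=\frac{a+b}2 .
\end{equation}
Set $D_\delta(1)=0$. A classifier satisfying \eqref{eq:att} is correct with probability at least $\Phi(a)$ and wrong with probability at most $\Phi(-b)$.

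\begin{proposition}\label{prop:two}
The map $D_\delta$ is a decreasing bijection from $[0,1]$ to $[0,z_\delta]$. Its inverse is $\Gamma(\cdot,\delta)$, and $\Gamma(\Delta,\delta)=0$ for $\Delta\ge z_\delta$. Moreover:
\begin{itemize}
\item[(i)] If $\Delta/\sqrt{2L}\to c\in(1/2,1)$, or if $2\Delta-z_\delta$ has a finite limit, then $\Gamma(\Delta,\delta)\sim\Phi(z_\delta-2\Delta)$.
\item[(ii)] If $\Delta/\sqrt{2L}\to c\in(0,1/2)$ and $\kappa=(1-4c^2)/(1+4c^2)$, then
\[
1-\Gamma(\Delta,\delta)\sim\Phi\Big(\Delta-\frac{L+\log\kappa}{2\Delta}\Big).
\]
\end{itemize}
\end{proposition}

In particular, $2\Delta_\delta=2D_\delta(1/2)=z_{\delta/2}+O(\delta)$. Now take $\Delta=c\sqrt{2L}$ and $m=m^*(c)$. The expansion $z_\delta^2=2L-\log(4\pi L)+o(1)$ gives
\begin{equation}\label{eq:exact}
\Gamma\sim\frac{\delta^{m}}{(2c-1)(4\pi L)^{c}}\quad(1/2<c<1),\qquad
1-\Gamma\sim\frac{\kappa^{-\sqrt m/(2c)}\,\delta^{m}}{\sqrt{4\pi mL}}\quad(0<c<1/2).
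\end{equation}

\begin{remark}
For $c<1/2$, Theorem~3 of \citet{NRR} lists the boundary value $\gamma=1-\delta^{m^*(c)}$ as sufficient. That case should be excluded, since part (ii) at level $2\delta$ gives $1-\Gamma(c\sqrt{2L},2\delta)=O(\delta^{m^*(c)}/\sqrt L)$. Their exponents are unaffected.
\end{remark}

\subsection{Amplification}

Suppose that a classifier is available for separation $t$, and that the data have separation $wt$ with $w>1$. Adding noise takes us back to separation $t$. Algorithm~\ref{alg} computes how often the classifier returns each label under this added noise, and decides on the basis of these frequencies. It uses no knowledge of the classes. We use it as a proof device and make no claim about its running time.

\begin{algorithm}[t]
\caption{Amplification of a Selective Classifier}\label{alg}
\textbf{Input}: a classifier $\Yh$, a factor $w>1$, a nondecreasing $\chi:[0,1]\to[0,1]$, an observation $X$.\\
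\textbf{Output}: a decision $\Yh'\in\{0,1,\dots,K\}$.
\begin{algorithmic}[1]
\State Set $\sigma=\sqrt{w^2-1}$ and let $\xi'\sim N(0,I_d)$ be independent of $X$.
\State For $j=1,\dots,K$, compute $F_j=\PP\big(\Yh((X+\sigma\xi')/w)=j\mid X\big)$.
\State Let $\hat\jmath$ be the smallest maximizer of $F_j$.
\State Return $\hat\jmath$ with probability $\chi(F_{\hat\jmath})$, and $0$ otherwise.
\end{algorithmic}
\end{algorithm}

We begin with a hard threshold.

\begin{proposition}\label{prop:hard}
Let $a,b,a',b'$ be real numbers with $a'+b'=w(a+b)$, and set $\tau=wa-a'=b'-wb$. Run Algorithm~\ref{alg} with $\chi(u)=\mathbf 1\{u\ge\Phi(\tau/\sigma)\}$. Then, for every $j$ and every $\theta$,
\begin{align*}
\PP_{t\theta}(\Yh=j)\ge\Phi(a)+\Phi(\tau/\sigma)\quad&\Longrightarrow\quad\PP_{wt\theta}(\Yh'=0)\le\Phi(-a'),\\
\PP_{t\theta}(\Yh\notin\{0,j\})\le\Phi(-b)\,\Phi\Big(\frac{wb'-b}{\sigma}\Big)\quad&\Longrightarrow\quad\PP_{wt\theta}(\Yh'\notin\{0,j\})\le\Phi(-b').
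\end{align*}
\end{proposition}

Apart from the two correction terms, the sum $a+b$ is multiplied by $w$, as it is in the two-point model. The term $\Phi(\tau/\sigma)$ can be too large when decisions are rare both before and after amplification. Letting $\chi$ be linear below the threshold removes this obstacle, at the price of a constant factor in $\delta$.

\begin{theorem}\label{thm:amp}
For every model, all $t,\Delta>0$, all $w\ge1$ and all $\delta\le1/100$,
\[
\gamma^*(t,\delta/2)\le\Gamma(\Delta,\delta)\quad\Longrightarrow\quad\gamma^*\big(wt,(2+w/2)\delta\big)\le\Gamma(w\Delta,\delta).
\]
\end{theorem}

Thus a model that is as easy as a two-point model remains so when both separations are multiplied by $w$. We do not know whether the factors $1/2$ and $2+w/2$ can both be replaced by one.

\section{Theory}\label{sec:theory}

We now turn to small error targets. The first subsection compares every model with the benchmark at exactly the level $\delta$. The second describes how far a model can depart from the benchmark.

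\subsection{A universal phase transition}

We measure separation by the ratio $c=t/(2t_\delta)$. In the two-point model $2\Delta_\delta\sim\sqrt{2L}$, so this agrees to first order with the parameter $c$ in \eqref{eq:m}.

\begin{theorem}\label{thm:main}
The following statements hold for every model when $\delta$ is small enough.
\begin{itemize}
\item[(i)] If $1/2<c<1$, then
\[
\gamma^*(2ct_\delta,\delta)\le(1+o(1))\,\Gamma(2c\Delta_\delta,\delta)\le\delta^{m^*(c)}.
\]
\item[(ii)] If $0<c<1/2$, then
\[
1-\gamma^*(2ct_\delta,\delta)\le(1+o(1))\big(1-\Gamma(2c\Delta_\delta,\delta)\big)\le\delta^{m^*(c)}.
\]
\item[(iii)] Let $t=(1+v/\sqrt{2L})\,t_\delta$. If $v>0$, then $\gamma^*(t,\delta)\le\Phi(-v)+o(1)$. If $v<0$, then $\gamma^*(t,\delta)\ge\Phi(-v)-o(1)$.
\item[(iv)] If $c>1$, then $\gamma^*(2ct_\delta,\delta)=0$.
\end{itemize}
The $o(1)$ terms and the bound on $\delta$ depend only on $c$ or $v$. They do not depend on $d$, on $K$ or on the classes.
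\end{theorem}

The theorem is sharp. The two-point model gives equality in the first inequalities of (i) and (ii) and in (iii), and it needs indecisions for every $c<1$.

Parts (i)--(iii) show that every model has an all-or-nothing transition, in a window of relative width $O(1/\sqrt L)$. Part (iv) limits what indecisions can achieve. If the target can be met with half of the observations undecided, then $2+o(1)$ times the separation meets it with none. The factor two found by \citet{NRR} is therefore the largest such gain in any model.

\subsection{All possible phase diagrams}

The number $D_\delta(\gamma^*(t,\delta))$ is the separation at which the two-point model needs as many indecisions as the given model. We use it to put all phase diagrams on one scale.

\begin{definition}
Let $\rho:(0,\infty)\to[0,1]$ be nondecreasing and right-continuous. A family of models indexed by $\delta$ has \emph{profile} $\rho$ if
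\[
D_{A\delta}\big(\gamma^*(t,A\delta)\big)\big/\sqrt{2L}\longrightarrow\rho(t)
\]
for every constant $A>0$ and every continuity point $t$ of $\rho$.
\end{definition}

The constant $A$ expresses that the diagram ignores constant factors in the target. By Proposition~\ref{prop:two}, at a continuity point we have $\gamma^*(t,\delta)=\delta^{m^*(\rho(t))+o(1)}$ if $1/2<\rho(t)<1$, and $1-\gamma^*(t,\delta)=\delta^{m^*(\rho(t))+o(1)}$ if $0<\rho(t)<1/2$. The result of \citet{NRR} corresponds to the classes $\{\sqrt{2L}\}$ and $\{-\sqrt{2L}\}$, whose profile is $\min(1,t)$.

\begin{theorem}\label{thm:all}
A nondecreasing right-continuous function $\rho:(0,\infty)\to[0,1]$ is a profile if and only if
\begin{equation}\label{eq:star}
\rho(wt)\ge\min\{1,w\rho(t)\}\qquad\text{for all }t>0\text{ and }w\ge1 .
\end{equation}
Every such function is the profile of a family of symmetric models with two finite classes.
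\end{theorem}

Condition \eqref{eq:star} says that $\rho(t)/t$ is nondecreasing until $\rho$ reaches one. A profile may jump, but it cannot be flat at a level strictly between $0$ and $1$. The condition also gives a rigidity statement. Suppose that $\rho(t_0)=1/2$ and $\rho<1$ on $(0,2t_0)$, so that indecisions gain the full factor two. Then $\rho(t)=t/(2t_0)$ on $[t_0,2t_0]$, and the exponent on the whole upper branch is $(2c-1)^2$.

\section{Extensions}\label{sec:ext}

We first compute $t_\delta$ in two models and then leave the Gaussian setting.

\subsection{Many classes and learned centers}

In a symmetric model, a law of large numbers for the posterior odds is enough to locate $t_\delta$. Theorem~\ref{thm:main} then bounds the window and both tails, with no large-deviation analysis of the model.

The \emph{simplex model} has $\Theta_j=\{\sqrt2e_j\}\subset\RR^K$, so that any two means are $2t$ apart. The \emph{learned-center model} has the two classes
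\[
\Theta_\pm=\{(u,\dots,u,\pm u):u\in\RR^p,\ \|u\|=1\}\subset\RR^{(n+1)p}.
\]
The first $n$ blocks are a labeled training sample from the mixture with unknown centers $\pm tu$, each point multiplied by its sign. The last block is the point to be classified. Probabilities include the randomness of the training sample. Both models are symmetric.

\begin{theorem}\label{thm:loc}
\begin{itemize}
\item[(i)] In the simplex model, uniformly in $K\ge2$,
\[
t_\delta\sim\tfrac12\big(\sqrt{\log K}+\sqrt{\log K+2L}\big).
\]
\item[(ii)] In the learned-center model, uniformly in $n\ge1$ and $p\ge2$, we have $t_\delta\sim t_0$. Here $t_0$ is the unique solution of
\[
W_0(t):=\frac{R_+-R_-}{2}-\frac p2\log\frac{p+R_+}{p+R_-}=L,
\]
with $R_+=p+2(n+1)t^2$ and $R_-=\sqrt{R_+^2-16nt^4}$.
\end{itemize}
\end{theorem}

Part (i) concerns the orthogonal signals studied by \citet{Viterbi}, and we include it as an illustration. In part (ii), $p=o(L)$ gives $t_\delta^2\sim L/2$ even for $n=1$. One training example then yields the same critical separation as a known center. If $n\to\infty$, then $W_0(t)\sim2t^4/(t^2+p/n)$, which is twice the squared effective signal of \citet{Ndaoud}.

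\subsection{Non-Gaussian noise}

Let $\mathcal M$ be a complete connected Riemannian manifold, and let $V$ be smooth with $\mathrm{Ric}+\nabla^2V\ge0$. Let $(Q_s)$ be the Markov semigroup generated by $\frac12(\operatorname{div}\nabla-\nabla V\cdot\nabla)$. The classes are now subsets of $\mathcal M$, and at separation $t$ we observe $X\sim Q_{1/t^2}(\theta,\cdot)$. This covers directional data under Brownian noise on a sphere, and Langevin noise in a convex potential. The choice $\mathcal M=\RR^d$, $V=0$ is the earlier model rescaled.

We use two known facts \citep{BL,BGL}. First, $\Phi^{-1}\circ Q_sf$ is $s^{-1/2}$-Lipschitz for measurable $f:\mathcal M\to[0,1]$, unless $Q_sf\equiv0$ or $Q_sf\equiv1$. Second, $\mu=Q_s(\theta,\cdot)$ satisfies $\mu(B^r)\ge\Phi(\Phi^{-1}(\mu(B))+r/\sqrt s)$, where $B^r$ is the $r$-neighborhood of a Borel set $B$.

\begin{corollary}\label{cor:diff}
Theorem~\ref{thm:amp} holds in this setting, and so does Theorem~\ref{thm:main} whenever $0<t_\delta<\infty$. The benchmark $\Gamma$ and all constants are unchanged.
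\end{corollary}

\appendix
\numberwithin{equation}{section}
\section{Main Proofs}

We use two classical facts. By the Neyman--Pearson lemma, if a test has expectation $\Phi(y)$ under $N(x,\sigma^2I)$, then its expectation under $N(x',\sigma^2I)$ is at most $\Phi(y+\|x-x'\|/\sigma)$. By the Gaussian isoperimetric inequality \citep{Borell,ST}, if a set has standard Gaussian measure $\Phi(y)$, then its $r$-neighborhood has measure at least $\Phi(y+r)$.

\begin{lemma}\label{lem:smooth}
Let $f:\RR^d\to[0,1]$ be measurable, let $\sigma>0$ and set $w=\sqrt{1+\sigma^2}$. Let $X$ be Gaussian with covariance $I_d$ and any mean, and let $F=\EE[f(X+\sigma\xi')\mid X]$. For $\tau\in\RR$, put $E_\tau=\{F\ge\Phi(\tau/\sigma)\}$.
\begin{itemize}
\item[(a)] If $\PP(E_\tau)=\Phi(y)$ with $y\in[-\infty,\infty]$, then $\EE[F\mathbf 1_{E_\tau}]\le\Phi((\tau+y)/w)$.
\item[(b)] If $\tau=b'-wb$ and $\EE F\le\Phi(-b)\Phi((wb'-b)/\sigma)$, then $\PP(E_\tau)\le\Phi(-b')$.
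\end{itemize}
\end{lemma}

\begin{proof}
The claims are trivial if $f=0$ a.e.\ or $f=1$ a.e. Otherwise $G=\sigma\Phi^{-1}(F)$ is a $1$-Lipschitz function of $X$, by the Neyman--Pearson lemma, and $E_\tau=\{G\ge\tau\}$. Isoperimetry gives
\begin{equation}\label{eq:iso}
\Phi^{-1}\big(\PP(G\ge u-r)\big)\ge\Phi^{-1}\big(\PP(G\ge u)\big)+r,\qquad u\in\RR,\ r\ge0 .
\end{equation}
Let $Z,Z'$ be standard normal variables, independent of each other and of $X$. Then $F=\PP(G\ge-\sigma Z'\mid X)$.

(a) We may assume that $y$ is finite. By \eqref{eq:iso}, $\PP(G\ge u)\le\PP(\tau+y+Z\ge u)$ for all $u\ge\tau$. Conditioning on $Z'$, we get
\[
\EE[F\mathbf 1_{E_\tau}]=\PP\big(G\ge\max(\tau,-\sigma Z')\big)\le\PP(\tau+y+Z\ge-\sigma Z')=\Phi\big((\tau+y)/w\big).
\]

(b) Suppose that $\PP(E_\tau)>\Phi(-b')$. By \eqref{eq:iso}, $\PP(G\ge u)>\PP(\tau-b'+Z\ge u)$ for all $u\le\tau$. Conditioning on $Z'$ again, and using $b'-\tau=wb$,
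\[
\EE F>\PP(\sigma Z'\ge-\tau,\ Z+\sigma Z'\ge wb).
\]
The variables $U=(Z+\sigma Z')/w$ and $U'=(Z'-\sigma Z)/w$ are independent standard normals, and $wZ'=\sigma U+U'$. If $U\ge b$ and $U'\ge(b-wb')/\sigma$, then $Z+\sigma Z'\ge wb$ and
\[
\sigma Z'\ge(\sigma^2b+b-wb')/w=wb-b'=-\tau .
\]
Hence $\EE F>\Phi(-b)\Phi((wb'-b)/\sigma)$, which contradicts the assumption.
\end{proof}

\begin{lemma}\label{lem:D}
Let $\delta<1/2$, and let $(a,b)$ be the quantile pair of $\gamma$.
\begin{itemize}
\item[(a)] $D_\delta$ is continuous and strictly decreasing on $[0,1]$, and $D_\delta(0)=z_\delta$.
\item[(b)] $0\le b-z_\delta\le z_\delta^{-1}\log\frac1{1-\gamma}$.
\item[(c)] If $\delta<\delta'<1/2$, then $0\le D_\delta(\gamma)-D_{\delta'}(\gamma)\le z_{\delta'}^{-1}\log(\delta'/\delta)$.
\item[(d)] If $\delta\le1/100$, then $b(a+b)$ is nonincreasing in $\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
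The Mills ratio $M(y)=\Phi(-y)/\varphi(y)=\int_0^\infty e^{-ys-s^2/2}\,ds$ is decreasing, and $y\le1/M(y)\le y+1/y$ for $y>0$. From \eqref{eq:pair} we have $-b<a\le b$. As functions of $\log(1-\gamma)$, the numbers $a$ and $b$ have derivatives $M(-a)$ and $-M(b)$. Also
\begin{equation}\label{eq:odds}
\log\frac{1-\delta}\delta=\int_{-a}^b\frac{dy}{M(y)} .
\end{equation}

(a) Strict monotonicity follows from $M(-a)>M(b)$. As $\gamma\to1$ we have $a\to-\infty$, so \eqref{eq:odds} forces $a+b\to0$. At $\gamma=0$ we have $a=b=z_\delta$.

(b) Integrate the bound $M(b)\le1/b\le1/z_\delta$.

(c) The derivatives of $a$ and $b$ in $\delta$ are $-(1-\gamma)/\varphi(a)$ and $-(1-\gamma)/\varphi(b)=-M(b)/\delta$. Since $|a|\le b$, both lie in $[-1/(\delta z_\delta),0]$. Now integrate.

(d) Let $u=a+b$, and let $S$ have density proportional to $e^{-bs-s^2/2}$ on $(0,\infty)$. Then $M(-a)=M(b)\EE e^{uS}$, and integration by parts gives $b\,\EE S+\EE S^2=1$. The derivative of $bu$ in $\log(1-\gamma)$ is
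\[
M(b)\big(b\,\EE e^{uS}-b-u\big)\ge M(b)\Big(ub\,\EE S+\frac{u^2b}2\EE S^2-u\Big)=M(b)\,u\,\EE S^2\Big(\frac{ub}2-1\Big).
\]
Since $b>1$, identity \eqref{eq:odds} gives $4<\log99\le u(b+1/b)\le2ub$. So the derivative is positive.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:basic}}

Monotonicity in $\delta$ is clear. If $X$ has separation $wt$, then $(X+\sqrt{w^2-1}\,\xi')/w$ has separation $t$, which gives monotonicity in $t$. To pass from $\gamma$ to $\gamma'>\gamma$, keep each decision with probability $(1-\gamma')/(1-\gamma)$.

Let $(\gamma_k,\delta)$ be attainable at $t_k$, with $(t_k,\gamma_k)\to(t,\gamma)$ and $t>0$. View each classifier as a probability vector that depends on $X/t_k\sim N(\theta,t_k^{-2}I_d)$. A subsequence converges weak-$*$ in $L^\infty$ to a classifier. For each $\theta$ the densities converge in $L^1$, so the limit satisfies \eqref{eq:att}.

The Neyman--Pearson lemma, applied to $\theta_1\in\Theta_1$ and $\theta_2\in\Theta_2$, gives $t_\delta\|\theta_1-\theta_2\|\ge2D_\delta(1/2)>0$. The error of the nearest-class rule tends to zero uniformly in $\theta$ as $t\to\infty$, so $t_\delta<\infty$.

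Now let the model be symmetric. Given \eqref{eq:att}, add random indecisions until their mixture probability is exactly $\gamma$. This shows that $\mathcal R(\gamma)\le\delta$. Conversely, the infimum defining $\mathcal R(\gamma)$ is attained, by the same compactness. Apply a minimizer to $gX$, where $g$ is a Haar-distributed group element, and undo the permutation of labels induced by $g$. By transitivity, the error and indecision probabilities of the new rule at every $\theta$ equal the mixture averages of the minimizer. So $\mathcal R(\gamma)\le\delta$ implies \eqref{eq:att}. \qed

\subsection{Proof of Proposition~\ref{prop:two}}

If $(\gamma,\delta)$ is attainable at $\Delta$ and $\gamma<1$, then $\PP_\Delta(\Yh=1)\ge\Phi(a)$ and $\PP_{-\Delta}(\Yh=1)\le\Phi(-b)$. Hence $a+b\le2\Delta$. Conversely, let $\Delta=D_\delta(\gamma)$ and $\ell=(b-a)/2\ge0$. The rule that abstains on $[-\ell,\ell]$ and otherwise follows the sign of $X$ satisfies \eqref{eq:att} with equality. Together with Lemma~\ref{lem:D}(a), this proves the first assertions. Below, $(a,b)$ is the quantile pair of $\Gamma=\Gamma(\Delta,\delta)$.

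(i) For fixed $\gamma\in(0,1)$, Lemma~\ref{lem:D}(b) gives $2D_\delta(\gamma)=z_\delta-\Phi^{-1}(\gamma)+o(1)$. By monotonicity, $2\Delta-z_\delta\to v\in[-\infty,\infty]$ implies $\Gamma\to\Phi(-v)$. This settles the case of a finite limit. If $1/2<c<1$, then $\Gamma\to0$, so $b=z_\delta+o(L^{-1/2})$. Therefore
\[
\Gamma+\delta(1-\Gamma)=\Phi(b-2\Delta)\sim\Phi(z_\delta-2\Delta)=\delta^{(2c-1)^2+o(1)},
\]
and the term $\delta(1-\Gamma)$ is negligible.

(ii) Here $\Gamma\to1$, so $a\to-\infty$. We have $|a|=\ell-\Delta$ and $b=\ell+\Delta$. Hence
\[
\delta\sim\Phi(-b)/\Phi(a)\sim(|a|/b)\,e^{-2\Delta\ell}.
\]
Since $1/(1+2\Delta)\le|a|/b\le1$, we first get $2\Delta\ell=L+O(\log L)$. Thus $\ell\sim\sqrt{2L}/(4c)$ and $|a|/b\to\kappa$. Substituting back gives $2\Delta\ell=L+\log\kappa+o(1)$. This determines $a=\Delta-\ell$ up to $o(L^{-1/2})$, and $1-\Gamma\sim\Phi(a)$. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}

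Let $X\sim\PP_{wt\theta}$ and $F_{-j}=\sum_{i\ne j}F_i$. Since $(X+\sigma\xi')/w\sim\PP_{t\theta}$,
\[
\EE F_j=\PP_{t\theta}(\Yh=j),\qquad\EE F_{-j}=\PP_{t\theta}(\Yh\notin\{0,j\}).
\]
Both $F_j$ and $F_{-j}$ have the form required in Lemma~\ref{lem:smooth}. We always have $F_{\hat\jmath}\ge F_j$, and $F_{\hat\jmath}\le F_{-j}$ when $\hat\jmath\ne j$. Hence, for any nondecreasing $\chi$,
\begin{equation}\label{eq:chi}
\PP_{wt\theta}(\Yh'\ne0)\ge\EE\chi(F_j),\qquad\PP_{wt\theta}(\Yh'\notin\{0,j\})\le\EE\chi(F_{-j}).
\end{equation}
For the hard threshold, the second implication is now Lemma~\ref{lem:smooth}(b). For the first, suppose that $\EE\chi(F_j)=\Phi(y)$ with $y<a'$. Lemma~\ref{lem:smooth}(a) gives
\[
\EE F_j\le\Phi((\tau+y)/w)+\Phi(\tau/\sigma)<\Phi(a)+\Phi(\tau/\sigma),
\]
which contradicts the hypothesis. \qed

\subsection{Proof of Theorem~\ref{thm:amp}}

If $w=1$ or $\Delta\ge z_\delta$, the claim follows from monotonicity. If $\Delta<z_\delta<w\Delta$, monotonicity lets us replace $w$ by $z_\delta/\Delta$. So assume that $1<w\le z_\delta/\Delta$.

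Let $\gamma=\Gamma(\Delta,\delta)$ and $\gamma'=\Gamma(w\Delta,\delta)$, with quantile pairs $(a,b)$ and $(a',b')$ at level $\delta$. Then $a'+b'=w(a+b)$, $a'>a$ and $0<b'<b$. In particular $\tau=wa-a'=b'-wb$ is negative, so $a'>wa$. Lemma~\ref{lem:D}(d) gives $wb'\ge b$.

Let $\Yh$ attain $(\gamma,\delta/2)$ at $t$. For $\theta\in\Theta_j$ we then have $\EE F_j\ge\Phi(a)$ and $\EE F_{-j}\le\Phi(-b)/2$. Run Algorithm~\ref{alg} with
\[
\chi(u)=\begin{cases}1,&u\ge\Phi(\tau/\sigma),\\ \min(1,\lambda u),&u<\Phi(\tau/\sigma),\end{cases}
\qquad\lambda=\frac{w\Phi(a')}{\Phi(a)}=\frac{w(1-\gamma')}{1-\gamma}>1 .
\]

\emph{Errors.} Since $wb'\ge b$, Lemma~\ref{lem:smooth}(b) applies to $F_{-j}$. It gives
\begin{equation}\label{eq:err}
\EE\chi(F_{-j})\le\Phi(-b')+\lambda\Phi(-b)/2=(1+w/2)\,\delta(1-\gamma').
\end{equation}

\emph{Decisions.} We claim that $\EE\chi(F_j)\ge\Phi(a')$. Let $\tau_1=\min\{\tau,\sigma\Phi^{-1}(1/\lambda)\}$ and $E=\{F_j\ge\Phi(\tau_1/\sigma)\}$. Then $\chi(F_j)$ equals $1$ on $E$ and $\lambda F_j$ outside $E$. The claim is clear if $\PP(E)\ge\Phi(a')$. Otherwise write $\PP(E)=\Phi(a'-r)$ with $r\in(0,\infty]$. Lemma~\ref{lem:smooth}(a) and $\tau_1\le\tau$ give $\EE[F_j\mathbf 1_E]\le\Phi(a-r/w)$. Hence
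\[
\EE\chi(F_j)\ge\Phi(a'-r)+\lambda\big(\Phi(a)-\Phi(a-r/w)\big),
\]
and it suffices to prove that
\begin{equation}\label{eq:lc}
\frac{\Phi(a')-\Phi(a'-r)}{\Phi(a')}\le w\,\frac{\Phi(a)-\Phi(a-r/w)}{\Phi(a)} .
\end{equation}
The left side is nonincreasing in $a'$, because $\Phi$ is log-concave. If $a\le0$, replace $a'$ by $a$. Then \eqref{eq:lc} follows from the concavity of $r\mapsto\Phi(a)-\Phi(a-r)$ on $[0,\infty)$. If $a>0$, replace $a'$ by $wa$. Then \eqref{eq:lc} follows from $\Phi(wa)\ge\Phi(a)$ and
\[
\Phi(wa)-\Phi(wa-r)=w\int_{a-r/w}^a\varphi(ws)\,ds\le w\int_{a-r/w}^a\varphi(s)\,ds .
\]

\emph{Conclusion.} By \eqref{eq:chi}, the indecision probability of $\Yh'$ is at most $\Phi(-a')=\gamma'+\delta(1-\gamma')$. Replace each indecision by label $1$ with probability $\delta(1-\gamma')/\Phi(-a')$. The indecision probability becomes at most $\gamma'$, and the error bound \eqref{eq:err} grows by at most $\delta(1-\gamma')$. So $(\gamma',(2+w/2)\delta)$ is attainable at $wt$. \qed

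\subsection{Proof of Theorem~\ref{thm:main}}

Put $\eta=1/L$. Suppose that $(\gamma_0,\delta)$ is attainable at $t$, where $1/2\le\gamma_0<1$. Let $(a_0,b_0)$ be its quantile pair, and set $a=a_0-\eta$ and $b=b_0-\eta$. We have $a_0\le0$ and $b\ge0$, and $1/M\ge\sqrt{2/\pi}$ on $[0,\infty)$. So, for small $\delta$,
\[
\Phi(a)\le(1-\eta/2)\Phi(a_0),\qquad\Phi(-b_0)\le(1-\eta/2)\Phi(-b).
\]
Now let $w>1$ and $a'+b'=w(a+b)$, and assume that
\begin{equation}\label{eq:check}
\Phi\Big(\frac{wa-a'}\sigma\Big)=o\big(\eta\,\Phi(a_0)\big),\qquad\Phi\Big(\frac{b-wb'}\sigma\Big)=o(\eta).
\end{equation}
Then both hypotheses of Proposition~\ref{prop:hard} hold for small $\delta$. At separation $wt$ we obtain a classifier with indecision probability at most $\Phi(-a')$ and error probability at most $\Phi(-b')$, for every $\theta$. In each use of this argument below, the numbers in \eqref{eq:check} depend only on $\delta$ and on $c$ or $v$. This gives the uniformity over models.

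\emph{Above the critical separation.} Let $w=2c\in(1,2)$, or let $w=1+v/\sqrt{2L}$ with $v>0$. By Proposition~\ref{prop:basic} we may take $t=t_\delta$ and $\gamma_0=1/2$. Then $a=O(\eta)$, $b=z_{\delta/2}-\eta$ and $a+b=2\Delta_\delta-2\eta$.

The function $\gamma\mapsto-\Phi^{-1}(\gamma)-\Phi^{-1}(\delta(1-\gamma))$ is continuous. It tends to $\infty$ at $0$, and at $1/2$ it equals $z_{\delta/2}<w(a+b)$. So there is a $\gamma'\in(0,1/2)$ such that
\[
a'=-\Phi^{-1}(\gamma'),\qquad b'=-\Phi^{-1}(\delta(1-\gamma'))
\]
satisfy $a'+b'=w(a+b)$. By Lemma~\ref{lem:D}(b),
\begin{equation}\label{eq:aprime}
a'=2w\Delta_\delta-z_\delta+O\big(\eta+\gamma'/\sqrt L\big).
\end{equation}
Both $a'-wa$ and $wb'-b$ are asymptotic to $(w-1)\sqrt{2L}$. After division by $\sigma$, they are of order $L^{1/2}$ for fixed $c$ and of order $L^{1/4}$ in the window. Hence \eqref{eq:check} holds, and $\gamma^*(wt_\delta,\delta)\le\gamma'=\Phi(-a')$.

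In the window, \eqref{eq:aprime} gives $a'\to v$, which proves (iii) for $v>0$. For fixed $c$ we have $\gamma'\to0$, so the remainder in \eqref{eq:aprime} is $o(L^{-1/2})$. Proposition~\ref{prop:two}(i) then gives
\[
\gamma'\sim\Phi(z_\delta-2w\Delta_\delta)\sim\Gamma(w\Delta_\delta,\delta).
\]
Finally, $2\Delta_\delta\ge z_\delta$ for small $\delta$, and $e^{-z_\delta^2/2}\asymp\delta z_\delta$. With $m=(w-1)^2<1$, this yields
\[
\Phi(z_\delta-2w\Delta_\delta)\le\Phi(-(w-1)z_\delta)\asymp\delta^mz_\delta^{m-1}=o(\delta^m),
\]
which completes (i).

For (iv), take $w=2c>2$, the same $a$ and $b$, and $a'=b'=w(a+b)/2$. Then $a'-wa$ and $wb'-b$ are positive and of order $\sqrt L$, so \eqref{eq:check} holds. Also $a'\ge z_{\delta/2}$ for small $\delta$. Errors and indecisions thus each have probability at most $\delta/2$. Replacing every indecision by label $1$ attains $(0,\delta)$.

\emph{Below the critical separation.} Let $s=2c\in(0,1)$, or let $s=1+v/\sqrt{2L}$ with $v<0$. Put $\gamma_0=\Gamma(s\Delta_\delta+2\eta,\delta)$, which exceeds $1/2$ for small $\delta$. Suppose that $(\gamma_0,\delta)$ is attainable at $st_\delta$. Here $a+b=2s\Delta_\delta+2\eta$. Take
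\[
a'=0,\qquad b'=z_{\delta/2}=2\Delta_\delta+O(\delta),\qquad w=b'/(a+b).
\]
Then $1<w<1/s$ for small $\delta$. We verify \eqref{eq:check} in the two cases.

For fixed $c$, the proof of Proposition~\ref{prop:two}(ii) gives
\[
a\sim a_0\sim-\Big(\frac1{4c}-c\Big)\sqrt{2L},\qquad b\sim\Big(\frac1{4c}+c\Big)\sqrt{2L},
\]
and $w\to1/(2c)$. Since $w/\sigma\to(1-4c^2)^{-1/2}>1$, the ratio $\Phi(wa/\sigma)/\Phi(a_0)$ is at most a positive power of $\delta$. So is $\Phi((b-wb')/\sigma)$, because $wb'-b\sim(\frac1{4c}-c)\sqrt{2L}$.

In the window, $\gamma_0\to\Phi(-v)$. Hence $a\to v$, $b=z_\delta+o(1)$ and $w-1\sim|v|/\sqrt{2L}$. It follows that $wb'-b\to|v|$ and $\sigma\asymp L^{-1/4}$. Both arguments of $\Phi$ on the left sides of \eqref{eq:check} are negative and of order $L^{1/4}$, while $\Phi(a_0)\to\Phi(v)$.

In both cases $(1/2,\delta)$ is attainable at $wst_\delta<t_\delta$, contrary to the definition of $t_\delta$. So $\gamma^*(st_\delta,\delta)\ge\gamma_0$. In the window this proves (iii) for $v<0$. For fixed $c$, Proposition~\ref{prop:two}(ii) and $\eta=o(L^{-1/2})$ give $1-\gamma_0\sim1-\Gamma(2c\Delta_\delta,\delta)$. Since $2\Delta_\delta\le z_{\delta/2}\le\sqrt{2L}$, the last quantity is at most $1-\Gamma(c\sqrt{2L},\delta)$. By \eqref{eq:exact} this is $o(\delta^{m^*(c)})$, which completes (ii). \qed

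\subsection{Proof of Theorem~\ref{thm:all}}

\emph{Necessity.} Let $t$ and $wt$ be continuity points of $\rho$, with $\rho(t)>0$. Put $\Delta=D_\delta(\gamma^*(t,\delta/2))$. By Lemma~\ref{lem:D}(c), $\Delta/\sqrt{2L}\to\rho(t)$. With $A=2+w/2$, Theorem~\ref{thm:amp} gives
\[
D_\delta\big(\gamma^*(wt,A\delta)\big)\ge\min(w\Delta,z_\delta).
\]
Divide by $\sqrt{2L}$ and use Lemma~\ref{lem:D}(c) again to obtain \eqref{eq:star}. Right-continuity extends the inequality to all $t$.

\emph{Construction.} The idea is to multiply pieces of the signal by hidden signs, each of which becomes readable at a prescribed separation. Let $\rho$ satisfy \eqref{eq:star}. Set $r(t)=\rho(t)/t$ if $\rho(t)<1$, and $r(t)=\infty$ otherwise. Then $r$ is nondecreasing and $\rho(t)=\min\{1,tr(t)\}$. Truncating and discretizing $r$ gives step functions
\[
r_k(t)=\Big(\sum_i\mu_i^2\,\mathbf 1\{t_i<t\}\Big)^{1/2}
\]
such that $\min\{1,tr_k(t)\}\to\rho(t)$ as $k\to\infty$, at every continuity point of $\rho$. For each $k$ the sum is finite and nonempty, the $t_i$ are positive rationals, and the $\mu_i$ are positive.

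Fix $k$, $\delta$ and an integer $N\ge2$. For $y\in\{-1,1\}$, let the class $\Theta_y$ consist of all vectors whose $i$th block is
\[
\Big(y\,\epsilon_i\mu_i\sqrt{2L},\ \ \epsilon_i\,\frac{\sqrt{2\log N}}{t_i}\,e_{l_i}\Big)\in\RR\times\RR^N,\qquad\epsilon_i\in\{-1,1\},\quad l_i\in\{1,\dots,N\}.
\]
Call the $\RR^N$ part of a block its key. The model is symmetric: we may negate a block, permute the coordinates of a key, or negate the first coordinates of all blocks at once.

Fix an irrational $t$ and a level $\delta'<1/2$, and put $\Delta=tr_k(t)\sqrt{2L}$. We claim that
\begin{equation}\label{eq:lim}
\gamma^*(t,\delta')\to\Gamma(\Delta,\delta')\qquad\text{as }N\to\infty,
\end{equation}
where $\Gamma(0,\delta')=1$.

For the upper bound we may assume that $\Delta>0$. If $t_i<t$, let $\hat\epsilon_i$ be the sign of the coordinate of the observed key with the largest absolute value. Then $\hat\epsilon_i=\epsilon_i$ with probability tending to one, uniformly in $\theta$. Combine the first coordinates of these blocks with weights $\hat\epsilon_i\mu_i/r_k(t)$. The result converges to $N(y\Delta,1)$ in total variation. For $\Gamma(\Delta,\delta')<\gamma<1$, apply to it the two-point rule built for the separation $D_{\delta'}(\gamma)<\Delta$. At separation $\Delta$ this rule satisfies both inequalities in \eqref{eq:att} strictly. So $(\gamma,\delta')$ is attainable for large $N$.

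For the lower bound, draw all $\epsilon_i$ and $l_i$ independently and uniformly, and reveal those with $t_i<t$. Consider a block with $q=t/t_i<1$. We use the standard truncation argument for a single hidden coordinate \citep[see][]{IS}. Put $T=\sqrt{2\log N}$. Given $\epsilon_i=1$, the density of the key with respect to $N(0,I_N)$ is
\[
N^{-1}\sum_{l=1}^N\exp(qTx_l-q^2T^2/2).
\]
Under $N(0,I_N)$, the terms with $x_l\le T$ have total mean $\Phi((1-q)T)\to1$. Their total variance is at most $N^{-1}e^{qT^2-q^2T^2/2}=N^{-(1-q)^2}\to0$. So the density tends to $1$ in $L^1$, and the same holds for $\epsilon_i=-1$. The whole block is therefore within $o(1)$, in total variation, of a law that does not depend on $y$. The remaining blocks form a Gaussian shift with means $2\Delta$ apart. If a fixed $\gamma<1$ is attainable for infinitely many $N$, the Neyman--Pearson lemma thus gives $D_{\delta'}(\gamma)\le\Delta$. This proves \eqref{eq:lim}.

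To finish, choose a countable dense set of irrational continuity points of $\rho$. Enumerate the pairs $(t,A)$ with $t$ in this set and $A$ a positive rational. Let $k=k(\delta)\to\infty$. By \eqref{eq:lim}, we can choose $N=N(\delta)$ so that
\[
\big|D_{A\delta}(\gamma^*(t,A\delta))-\min\{tr_k(t)\sqrt{2L},\,z_{A\delta}\}\big|\le1
\]
for each of the first $k$ pairs that has $A\delta<1/2$. This gives the required limit for all enumerated pairs. Monotonicity in $t$ and $A$, together with Lemma~\ref{lem:D}(c), extends it to all continuity points and all $A>0$. \qed

\subsection{Proof of Theorem~\ref{thm:loc}}

Let $\pi_j$ be the posterior probability of class $j$ under the invariant mixture, and let $W=\log(\pi_Y/(1-\pi_Y))$. Suppose that $\PP(W\ge L)\to1$. The rule that returns $j$ when $\pi_j/(1-\pi_j)\ge1/\delta$ has selective risk at most $\delta$, so $\gamma^*\to0$ by Proposition~\ref{prop:basic}. In the other direction, conditioning on $X$ shows that every classifier satisfies
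\[
\PP\big(\Yh=Y,\ W\le(1-\varepsilon)L\big)\le\delta^{\varepsilon-1}\,\PP(\Yh\notin\{0,Y\}).
\]
So $\PP(W\le(1-\varepsilon)L)\to1$ implies $\gamma^*\to1$. It is therefore enough to check these two conditions at $1+\varepsilon$ and $1-\varepsilon$ times the claimed value, for each fixed $\varepsilon\in(0,1)$. The parameters $K$, $n$ and $p$ may vary arbitrarily with $\delta$.

(i) Put $A=\sqrt2t$ and $\beta=\sqrt{2\log K}$, and take $Y=1$. Then
\[
W=A(A+\xi_1)-\log\sum_{j\ge2}e^{A\xi_j}.
\]
Since $\max_{j\ge2}\xi_j\ge\beta-O_P(1)$, we have $W\le A(A-\beta+O_P(1))$. For $A\ge\beta$, monotonicity of $\ell_q$ norms and Markov's inequality give
\[
\log\sum_{j\ge2}e^{A\xi_j}\le\frac A\beta\log\sum_{j\ge2}e^{\beta\xi_j}\le A(\beta+O_P(1)),
\]
so $W\ge A(A-\beta-O_P(1))$. The claimed value corresponds to the positive root $A_0$ of $A_0(A_0-\beta)=L$. Since $\varepsilon A_0\to\infty$, both conditions follow.

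(ii) Let $S$ be the sum of the $n$ training blocks, let $X'$ be the last block, and take $Y=+$. Put
\[
B=t^2(\|S\|^2+\|X'\|^2),\qquad H=2t^2\langle S,X'\rangle,
\]
so that $|H|\le B$. Let $\psi(x)=\log\EE e^{\sqrt x\,u_1}$, where $u$ is uniform on the unit sphere. Then
\[
W=\psi(B+H)-\psi(B-H)=H\int_{-1}^1\psi'(B+sH)\,ds .
\]
We have $2x\psi'(x^2)=I_{\nu+1}(x)/I_\nu(x)$, where $I_\nu$ is the modified Bessel function and $\nu=p/2-1$. For $\nu\ge0$ and $x>0$, \citet{Amos} proved that
\[
\frac{x}{\nu+\frac12+\sqrt{x^2+(\nu+\frac32)^2}}\le\frac{I_{\nu+1}(x)}{I_\nu(x)}\le\frac{x}{\nu+\frac12+\sqrt{x^2+(\nu+\frac12)^2}} .
\]
With $J(x)=1/(p+\sqrt{p^2+4x})\le1/4$, this gives $J\le\psi'\le J/(1-2J)$. The function $J$ is decreasing, and $\sqrt xJ(x)$ is increasing.

The means of $B$ and $H$ are $B_0=t^2((n^2+1)t^2+(n+1)p)$ and $H_0=2nt^4$. Direct integration gives
\[
W_0(t)=H_0\int_{-1}^1J(B_0+sH_0)\,ds .
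\]
This formula shows that $W_0(t)/t^2$ is nondecreasing, so $t_0$ exists and is unique. Moreover,
\[
J(B_0)/\sqrt2\le J(B_0+sH_0)\le J(B_0)/\sqrt{1-|s|},
\]
and the same bounds hold for $(B,H)$. Hence $W_0\asymp H_0J(B_0)\asymp nt^4/(p+nt^2)$.

At $t=(1\pm\varepsilon)t_0$ we have $W_0\asymp L$. So $t\to\infty$ and $nt^4/p\to\infty$. The variance of $\langle S,X'\rangle$ is $(n^2+n)t^2+np$, which gives $H/H_0\to1$ in probability. The variables $\|S\|^2/n$ and $\|X'\|^2$ are noncentral chi-squares with diverging means, so $B/B_0\to1$ in probability as well.

Fix $\zeta\in(0,1)$. Since $B_0\to\infty$, we have $\psi'(B+sH)/J(B_0+sH_0)\to1$ in probability, uniformly on $|s|\le1-\zeta$. The remaining values of $s$ contribute $O(\sqrt\zeta\,W_0)$ to $W$ and to $W_0$, with probability tending to one. Therefore $W/W_0\to1$ in probability. Finally, $W_0((1+\varepsilon)t_0)\ge(1+\varepsilon)^2L$ and $W_0((1-\varepsilon)t_0)\le(1-\varepsilon)^2L$, so both conditions hold. \qed

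\subsection{Proof of Corollary~\ref{cor:diff}}

Given $X\sim Q_{1/(wt)^2}(\theta,\cdot)$, run the diffusion for the further time $\sigma^2/(wt)^2$. The result has law $Q_{1/t^2}(\theta,\cdot)$. This proves monotonicity in $t$, and it replaces the added noise in Algorithm~\ref{alg}. By the first quoted fact, $G=\sigma\Phi^{-1}(F)$ is a $wt$-Lipschitz function of $X$. The second fact then gives \eqref{eq:iso}, which is all that the proof of Lemma~\ref{lem:smooth} uses.

The transition densities are continuous in time and have mass one. By Scheff\'e's lemma they are continuous in $L^1$, so the attainable set is closed as in Proposition~\ref{prop:basic}. The proofs of Proposition~\ref{prop:hard} and of Theorems~\ref{thm:amp} and~\ref{thm:main} use no other property of the noise. \qed

\end{document}
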